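# What Does Nearest-Neighbor Recall Cost in Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Euclidean dimensions are needed to embed $n$ items so that, on average, a fraction $r$ of each item's $k$ nearest neighbors is retrieved. Existing bounds concern exact preservation and do not say how dimension trades against recall. We determine this tradeoff for fixed $k$ and large $n$.

There is a *phase transition at recall one half*. Every fixed $r<1/2$ is attainable in $O(k+\log n)$ dimensions, while every fixed $r\in(1/2,1)$ costs $k\log n$ dimensions, up to a factor $\log k$. Near perfect recall the cost is *inversely proportional to the miss rate*. If no item appears in more than $O(k)$ lists, recall $1-\eta$ costs $(k/\eta)\log n$ dimensions throughout $1/k\le\eta\le1/4$, again up to $\log k$.

Both directions use approximate *orthonormal representations* of graphs. The upper bound sparsifies the defects of such a representation. The lower bounds use Kronecker powers to extract one from any low-dimensional embedding, and show that it cannot fit a union of random product graphs.

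## 1 Introduction

Embeddings for similarity search and visualization are commonly scored by recall: the fraction of true nearest neighbors that remain nearest after embedding (Venna et al., 2010). Dimension governs the cost of storing and searching them. It is therefore natural to ask how much dimension a given recall requires.

**Table 1.** Worst-case dimension for preserving neighborhoods.

| Reference | Requirement | Lower bound | Upper bound |
|---|---|---|---|
| Frankl and Maehara (1988) | Degree-$k$ graph, exactly, by one threshold | – | $O(k^2\log n)$ |
| Chatziafratis and Indyk (2024) | Order within each list | $\Omega(k)$ | – |
| Avdiukhin et al. (2024) | Ordered lists, exactly | $\Omega(k)$ | $\tilde O(\mathrm{poly}(k))$ |
| This paper | Fixed recall in $(0,1/2)$ | $\Omega(\log n)$ | $O(k+\log n)$ |
| This paper | Fixed recall in $(1/2,1)$ | $\Omega\big(\frac{k\log n}{\log k}\big)$ | $O(k\log n)$ |
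| This paper | Recall $1-\eta$, bounded hubness | $\Omega\big(\frac{k\log n}{\eta\log k}\big)$ | $O\big(\frac{k\log n}{\eta}\big)$ |

**Related Work.** The closest works are Chatziafratis and Indyk (2024) and Avdiukhin et al. (2024), whose nearest-neighbor bounds require every constraint to hold. Snoeck et al. (2025) relax the distance threshold separating neighbors from non-neighbors, but still constrain every pair.

Arvanitakis et al. (2026) allow a fraction of triplet constraints to fail, and show that accuracy can collapse to the chance level $1/2$. Our threshold is a different phenomenon, since chance recall is about $k/n$. We know of no earlier worst-case bound that captures the dependence of dimension on recall.

We use orthonormal representations, following Saha, Shivanna and Bhattacharyya (2019). They learn pairwise preferences using Kronecker products of orthonormal representations, and bound the capacity of the resulting kernels on randomly drawn pairs. Our lower bounds resemble this reasoning in reverse: an embedding of too small a dimension would give a kernel that fits random pairs better than its capacity permits.

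**Problem Setting.** Each item has a list of $k$ neighbors, induced by a symmetric dissimilarity. An embedding assigns one vector to each item and may depend arbitrarily on all the lists. It also chooses *which* neighbors to miss. This freedom is the main difficulty, because a few well-placed errors can destroy a rigid subconfiguration.

**Our Contributions.**

- *Embedding algorithms:* We attain any recall below one half with a dimension additive in $k$ and $\log n$ (Thm. 1). We attain recall $1-\eta$ by spectral sparsification (Thm. 3).
- *Capacity of nearly orthonormal kernels:* We bound their correlation with every sparse subgraph of a random product structure, including subgraphs chosen by the embedding (Lem. 6).
- *Threshold at one half:* Above it, $k$ and $\log n$ must multiply (Thm. 7).
- *Cost of high recall:* The factor $1/\eta$ is necessary (Thm. 8).

## 2 Preliminaries and Problem Statement

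**Notations.** Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. In the lower bounds, all other parameters are fixed as $n\to\infty$.

**Orthonormal Representations.** An orthonormal representation of a graph assigns unit vectors to its vertices so that non-adjacent vertices are orthogonal (Lovász, 1979). We need an averaged version. Unit vectors $(u_x)_{x\in V}$, with $|V|=n$, are **$\theta$-dispersed** if
$$\sum_{x,y}\langle u_x,u_y\rangle^2\le\theta n^2 .$$
A *fresh* vector is a unit vector orthogonal to all others in the family.

**Product Graphs.** The *$s$-fold blow-up* of a graph $H$ has adjacency matrix $A_H\otimes\mathbf 1_s\mathbf 1_s^\top$. Each vertex becomes a *class* of $s$ non-adjacent vertices, and each edge becomes a complete bipartite graph.

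**Standard Tools.** We use the following published results.

- **(T1)** Project unit vectors $u,v$ by a Gaussian matrix into $\mathbb R^m$ and renormalize. For $0<\zeta<1$, their inner product changes by more than $\zeta$ with probability at most $Ce^{-c\zeta^2m}$ (Johnson and Lindenstrauss, 1984).
- **(T2)** Let $S=\sum_i v_iv_i^\top$ be $n\times n$ and $0<\epsilon<1$. Some nonnegative reweighting $\tilde S$ of at most $\lceil n/\epsilon^2\rceil$ terms satisfies $(1-\epsilon)^2S\preceq\tilde S\preceq(1+\epsilon)^2S$ (Batson et al., 2012).
- **(T3)** For independent uniform signs $\xi$ and symmetric $A$ with zero diagonal, $\Pr[\xi^\top A\xi>t]\le2\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\})$ (Rudelson and Vershynin, 2013).
- **(T4)** For all large $N$ there is a $500$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $50$ (Friedman, 2008).

We also use two classical facts. The Gaussian kernel is positive semidefinite. For unit $u,v$ and standard Gaussian $g$, we have $\mathbb E[\operatorname{sign}\langle u,g\rangle\operatorname{sign}\langle v,g\rangle]=\frac2\pi\arcsin\langle u,v\rangle$.

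### 2.1 Problem Statement

An *instance* is a set $V$ of $n$ items with a strict order on its unordered pairs, from most to least similar. Every such order is realized by Euclidean distances in $\mathbb R^n$ (Bilu and Linial, 2005).

The list $L(x)$ consists of the $k$ items most similar to $x$. The instance has **hubness at most $h$** if every item appears in at most $hk$ lists.

An *embedding* is a map $F:V\to\mathbb R^d$ with distinct pairwise distances. Our constructions rely only on strict inequalities, so any remaining ties can be perturbed away. Item $x$ *retrieves* the set $L_F(x)$ of its $k$ nearest other items under $F$. The **recall** is
$$\frac1{kn}\sum_x|L(x)\cap L_F(x)|.$$

Let $\rho(x)$ be the distance from $F(x)$ to its $k$-th nearest other point. Comparing balls gives
$$|\rho(x)-\rho(y)|\le\|F(x)-F(y)\|.\tag{1}$$
A pair is *mutual* if each item retrieves the other. Its length is then at most both radii, so by (1) the radii differ by at most a factor $2$.

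### 2.2 Objective: Dimension Complexity of Recall

Let $d_h(n,k,r)$ be the least $d$ such that every instance of hubness at most $h$ has an embedding in $\mathbb R^d$ with recall at least $r$. The case $h=\infty$ is unrestricted.

The results also apply to cosine similarity. A finite Euclidean configuration can be placed on a large sphere in one more dimension without changing any strict comparison.

## 3 Embedding Algorithms

Both algorithms use the neighborliness of the moment curve (Gale, 1963). Identify $V$ with $\{1,\dots,n\}$ and put $\varphi(y)=(1,y,\dots,y^{2k})$. Let $q_x$ be the coefficient vector of $-\prod_{a\in L(x)}(z-a)^2$. Then
$$\langle q_x,\varphi(y)\rangle=0\ \text{ if }y\in L(x),\qquad \langle q_x,\varphi(y)\rangle\le-1\ \text{ otherwise.}\tag{2}$$

### 3.1 Recall Below One Half

Split the items into layers at rapidly increasing scales. Using (2), each item can retrieve all its neighbors in lower layers.

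**Theorem 1 (Layered Embedding).** *For $0<r<1/2$ and all $n>k$,*
$$d_\infty(n,k,r)\le \frac{C(k+\log n)}{1-2r}.$$

**Remark 1.** The term $\log n$ is necessary. If the same $k$ items form the list of every other item, one of them is retrieved at least $rn-k$ times. The directions from that point can be covered by $5^d$ cones of angular diameter below $60^\circ$. Each cone contains at most $k$ items that retrieve it, so $k5^d\ge rn-k$.

### 3.2 Recall Close to One

For a graph of maximum degree $\Delta$ with adjacency matrix $A$, the kernel $I+A/\Delta$ gives an orthonormal representation with edge correlation $1/\Delta$. Kernels of this form underlie both the Frankl–Maehara bound and the LS-labelling used by Saha et al. A few exceptional pairs permit a larger correlation.

**Lemma 2 (Representation with Exceptions).** *Let $G$ have at most $n$ vertices and maximum degree at most $\Delta$. Let $0<t\le\Delta$ and $\tau=\sqrt t/(37\Delta)$. There are unit vectors whose inner products equal $\tau$ on edges and are at most $\tau/2$ on non-edges, apart from at most $2tn$ exceptional pairs.*

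The algorithm has three steps.

**Step 1. Select a kernel.** Set aside the few items that appear in very many lists. Apply Lem. 2 to the neighbor graph of the others.

**Step 2. Project.** Reduce the dimension by a random projection.

**Step 3. Restore the order.** Add a block of coordinates, of size independent of $n$, that corrects edge lengths exactly. Reinsert the items set aside using (2).

**Theorem 3 (High-Recall Embedding).** *For $0<\eta<1$, $1\le h\le\infty$ and all $n>k$,*
$$d_h(n,k,1-\eta)\le C\min\{h,1/\eta\}^2\,\frac k\eta\log n+\mathrm{poly}(k/\eta).$$

## 4 Kernels Induced by Embeddings

### 4.1 Kronecker Powers and Low Dimension

Dimension enters the lower bounds only through a spherical-code estimate. Up to constants it is classical (Kabatiansky and Levenshtein, 1978). We include a short proof by Kronecker powers, in the manner of Welch (1974) and Alon (2003).

**Lemma 4 (Packing).** *If $M$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\alpha\in(0,1/5]$, then $M\le2\alpha^{-(44\alpha^2d+3)}$.*

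As a consequence, removing boundedly many directions from a low-dimensional embedding leaves a dispersed family in which mutual pairs are correlated.

**Lemma 5 (Splitting).** *Fix $k$, $\Lambda\ge1$, $\theta>0$ and $0<\tau\le1/20$. Suppose that*
$$d\le\frac{\log n}{1408\,\tau^2\log(1/\tau)},\tag{3}$$
*and that $\|F(x)\|\le\Lambda$ and $1\le\rho(x)\le\Lambda$ for all $x\in W\subseteq V$. Then there are a decomposition $F(x)=g_x+w_x$ along two orthogonal subspaces, and a set $W'$ containing all but $o(n)$ items of $W$, such that*
$$\rho(x)^2\le2(1-\tau)\|w_x\|^2\qquad(x\in W').\tag{4}$$
*The vectors $u_x=w_x/\|w_x\|$ satisfy $\sum_{x,y\in W'}\langle u_x,u_y\rangle^2\le\theta n^2$. Every mutual pair in $W'$ has $\langle u_x,u_y\rangle\ge\tau$.*

### 4.2 Capacity on Random Blocks

Fix a family of disjoint blocks of size $b$ in $\{1,\dots,n\}$. Let $\mathcal P_1,\dots,\mathcal P_T$ be its images under independent uniform bijections onto $V$.

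**Lemma 6 (Capacity of Dispersed Kernels).** *There is $\theta=\theta(b,T)>0$ such that the following holds with probability $1-o(1)$. Let $(u_x)$ be any $\theta$-dispersed family. Let $Q_1,\dots,Q_T$ be any graphs of maximum degree at most $q$, where $q\ge1$, with $M$ edges in total and with every edge of $Q_i$ inside a block of $\mathcal P_i$. Then*
$$\sum_i\sum_{xy\in Q_i}|\langle u_x,u_y\rangle|\le C\big(qn+\sqrt{Mn}\big).$$

**Remark 2.** The constant does not depend on $b$ or $T$. Both the vectors and the graphs may be chosen after seeing the blocks, which lets us apply the lemma to the errors of an embedding. The proof is a first-moment argument, similar in spirit to the entropy inequalities of Backhausz and Szegedy (2018).

## 5 Lower Bounds with Product Graphs

When the lists are symmetric, recall above one half forces many mutual pairs. Lem. 5 makes these pairs correlated, while Lem. 6 limits how many random pairs can be correlated.

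**Theorem 7 (Threshold).** *If $0<\gamma\le1/2$ and $\gamma k\ge C$, then for all sufficiently large $n$,*
$$d_3\big(n,k,\tfrac12+\gamma\big)\ge\frac{c\,\gamma k\log n}{\log(\gamma k)}.$$

For high recall we superpose about $\sqrt{\eta k}$ random blow-ups of an expander, with classes of size about $\sqrt{k/\eta}$. Adjacent classes must have close barycenters unless the errors compensate. Without errors, this is the familiar obstruction to embedding bicliques (see David et al., 2019). Lem. 6 shows that the errors cannot compensate in all copies at once.

**Theorem 8 (Cost of High Recall).** *If $k\ge C$ and $1/k\le\eta\le1/4$, then for all sufficiently large $n$,*
$$d_3(n,k,1-\eta)\ge\frac{c\,k\log n}{\eta\log k}.$$

### 5.1 Dimension Complexity of Recall

Thms. 1, 3, 7 and 8, together with Remark 1, give the following.

**Corollary 9.** *Fix $k$ sufficiently large and let $n\to\infty$.*

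*(a) For fixed $r\in(0,1/2)$, $d_\infty(n,k,r)=\Theta_r(\log n)$, with constants independent of $k$.*

*(b) For fixed $r\in(1/2,1)$, $d_\infty(n,k,r)$ lies between $\Omega_r(k\log n/\log k)$ and $O_r(k\log n)$.*

*(c) For fixed finite $h\ge3$ and $1/k\le\eta\le1/4$, $d_h(n,k,1-\eta)$ lies between $\Omega(k\log n/(\eta\log k))$ and $O_h(k\log n/\eta)$.*

## 6 Conclusion and Future Works

Recall below one half costs a multiple of $\log n$ that does not depend on the list length. Above one half, the multiple is nearly linear in $k$. For bounded hubness, it also grows inversely with the miss rate.

Several questions remain open:

- The factor $\log k$ comes from the gap in the spherical-code bound.
- Our lower bounds need $n$ very large in terms of $k$, and do not cover $n=\mathrm{poly}(k)$.
- With unrestricted hubness, the dependence on the miss rate lies between $\eta^{-1}$ and $\eta^{-3}$.
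- We do not determine the cost at recall exactly $1/2$.

---

## A Appendix for Section 3

### A.1 Proof of Theor. 1

Put $\ell=\lceil1/(1-2r)\rceil$. Assign the items independently and uniformly to $\ell$ layers. Each list entry points to a strictly lower layer with probability $(1-1/\ell)/2\ge r$. Fix an assignment in which at least a fraction $r$ of the entries do so.

By (T1), there are unit vectors $z_x\in\mathbb R^{O(\log n)}$ with $\|z_x-z_y\|^2\ge3/2$ for $x\ne y$. Use one block of coordinates per layer. An item $x$ in layer $j$ receives

- $0$ in the blocks below $j$;
- $(R_jz_x,\ M_jq_x)$ in block $j$;
- $(0,\varphi(x))$ in each block above $j$.

Choose $M_1,R_1,M_2,R_2,\dots$ successively. For $y$ in a lower layer than $x$,
$$\|F(x)-F(y)\|^2=R_j^2+M_j^2\|q_x\|^2-2M_j\langle q_x,\varphi(y)\rangle+b_{xy},$$
where $b_{xy}\ge0$ depends only on earlier choices. Take $M_j>\max b_{xy}$. By (2), the listed lower-layer items are then closer to $x$ than the unlisted ones.

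Next take $R_j\ge2R_{j-1}$ so large that all these squared distances are below $\frac32R_j^2$. Every other item in layer $j$ or above has squared distance at least $\frac32R_j^2$ from $x$. Hence $x$ retrieves all its listed lower-layer items. ∎

### A.2 Proof of Lemma 2

Let $A$ be the adjacency matrix and $B=(A^2)^{1/2}$. Then $A+B\succeq0$, and $\sum_yB_{xy}^2=(A^2)_{xx}\le\Delta$.

Define the defect matrix $E$ as follows. For $x\ne y$, put $E_{xy}=B_{xy}$ if $xy$ is an edge or $B_{xy}>1/2$. All other entries are zero. In each row, the edges contribute at most $\Delta$ to $\sum_y|E_{xy}|$, by Cauchy–Schwarz. The entries exceeding $1/2$ contribute at most $2\Delta$. Thus $\|E\|\le3\Delta$.

We claim that some symmetric matrix $\tilde E$, with zero diagonal and supported on at most $2tn$ pairs, satisfies
$$\|\tilde E-E\|\le36\Delta/\sqrt t .$$
For $t\le1$, take $\tilde E=0$. For $t>1$, let $\mathbf e_x$ denote the standard basis vectors and consider
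$$S=\sum_{x<y}|E_{xy}|\,(\mathbf e_x+\operatorname{sign}(E_{xy})\mathbf e_y)(\mathbf e_x+\operatorname{sign}(E_{xy})\mathbf e_y)^\top .$$
Its off-diagonal part is $E$, and $\|S\|\le6\Delta$. Applying (T2) with $\epsilon=t^{-1/2}$ gives $\|\tilde S-S\|\le18\Delta/\sqrt t$. Removing the diagonal at most doubles the norm, so the off-diagonal part of $\tilde S$ proves the claim.

It follows that
$$K=A+B-E+\tilde E+(36\Delta/\sqrt t)I\succeq0 .$$
Outside the support of $\tilde E$, the matrix $K$ equals $1$ on edges and is at most $1/2$ on non-edges. Its diagonal entries are at most $\sqrt\Delta+36\Delta/\sqrt t\le1/\tau$. Raise them all to $1/\tau$. Then $\tau K$ is the required Gram matrix. ∎

### A.3 Proof of Theorem 3

**Step 1.** Put $h'=\min\{h,4/\eta\}$. Call an item a *hub* if it appears in more than $h'k$ lists. There are at most $\eta n/4$ hubs.

Join two non-hubs if either lists the other. This graph $G$ has at most $kn$ edges and maximum degree at most $\Delta=\lfloor2h'k\rfloor$. Apply Lem. 2 with $t=\eta k/16$, so that $\tau^{-2}=O(h'^2k/\eta)$.

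**Step 2.** Put $\mu=\tau/(8\Delta)$. Project to dimension $C(\tau^{-2}\log n+\mu^{-2}\log(2/\eta))$ and renormalize, obtaining unit vectors $\hat u_x$. By (T1), a union bound and Markov's inequality, we can ensure that

- every inner product changes by at most $\tau/8$;
- on all but $\eta kn/16$ edges, it changes by at most $\mu/2$.

Declare the edges violating the second condition exceptional too. There are now at most $3\eta kn/16$ exceptional pairs.

**Step 3.** Add dummy pendant edges so that every non-hub has degree exactly $\Delta$. Greedily color the edges with $2\Delta^2$ colors, so that two edges receive different colors whenever they share a vertex or are joined by an edge.

Give each color its own plane. Let $v_x$ consist of one unit vector in the plane of each edge at $x$. Then $\|v_x\|^2=\Delta$. The endpoints of an edge $xy$ share only its plane, so
$$\|v_x-v_y\|^2=2\Delta-2\cos\phi_{xy},$$
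and the angles $\phi_{xy}$ can be chosen independently.

Pad the vectors $q_x$ and $\varphi(a)$ in two separate coordinates, so that all have a common norm $Q$ and (2) still holds. Put $D_0=2-2\tau+2\mu\Delta$. For small $\epsilon>0$, define
$$F(x)=(\hat u_x,\sqrt\mu\,v_x,\epsilon q_x,0)\quad\text{for non-hubs},\qquad F(a)=(0,0,\epsilon\varphi(a),z)\quad\text{for hubs},$$
where $z^2=D_0-1-\mu\Delta-2\epsilon^2Q^2>0$. The squared distances from a non-hub $x$ are as follows.

- To a listed hub, the squared distance is $D_0$. To an unlisted hub, it is at least $D_0+2\epsilon^2$.
- Along a non-exceptional edge, it is $D_0-2\mu\cos\phi_{xy}$ plus a term of absolute value at most $\mu+4\epsilon^2Q^2$. For small $\epsilon$, we can therefore choose the angles to place all these values in $(D_0,D_0+\epsilon^2)$, in the order of the instance.
- Along a non-exceptional non-edge of $G$, it is at least $2-\frac54\tau$. This exceeds $D_0+\epsilon^2$, because $D_0=2-\frac74\tau$.

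Thus, ignoring the exceptional partners of $x$, all its listed items precede all its unlisted items. If $x$ has $j$ exceptional partners, it misses at most $j$ neighbors. Allowing the hubs to miss everything, the total number of misses is at most
$$2\cdot\tfrac3{16}\eta kn+\tfrac14\eta kn\le\eta kn .$$
The dimension is $O(\tau^{-2}\log n)+\mathrm{poly}(k/\eta)$. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 4

Let the vectors be $z_1,\dots,z_M$ and put $\ell=\lceil22\alpha^2d\rceil$. The Kronecker powers $z_i^{\otimes\ell}$ span a space of dimension at most
$$\binom{d+\ell-1}{\ell}\le\big(e(1+d/\ell)\big)^\ell\le\Big(\frac{2e}{22\alpha^2}\Big)^\ell\le(2\alpha)^{-2\ell}.$$
Their Gram matrix has trace $M$. Cauchy–Schwarz applied to its eigenvalues gives
$$\sum_{i,j}\langle z_i,z_j\rangle^{2\ell}\ge M^2(2\alpha)^{2\ell}.$$

Every power sum $\sum_{i,j}\langle z_i,z_j\rangle^t=\|\sum_iz_i^{\otimes t}\|^2$ is nonnegative. Keeping one term of the binomial expansion yields
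$$\sum_{i,j}(\alpha+\langle z_i,z_j\rangle)^{2\ell+1}\ge(2\ell+1)\alpha M^2(2\alpha)^{2\ell}\ge\tfrac32M^2(2\alpha)^{2\ell+1}.$$
Odd powers are increasing, so the left side is at most $M^2(2\alpha)^{2\ell+1}+M2^{2\ell+1}$. Hence $M\le2\alpha^{-(2\ell+1)}$. ∎

### B.2 Proof of Lemma 5

The matrix $\Sigma=\frac1n\sum_{x\in W}F(x)F(x)^\top$ has trace at most $\Lambda^2$. Put $\kappa=\theta/(4\Lambda^2)$. Let $g_x$ be the projection of $F(x)$ onto the eigenspaces with eigenvalue above $\kappa$. Their total dimension is at most $\Lambda^2/\kappa$. The remainders $w_x$ satisfy
$$\sum_{x,y\in W}\langle w_x,w_y\rangle^2\le\kappa\Lambda^2n^2 .$$

Let $W'$ be the set where (4) holds. On this set $\|w_x\|^2\ge1/2$, which gives the dispersion bound. For a mutual pair in $W'$,
$$2\|w_x\|\|w_y\|(1-\langle u_x,u_y\rangle)\le\|w_x-w_y\|^2\le\rho(x)\rho(y)\le2(1-\tau)\|w_x\|\|w_y\|.$$
Hence $\langle u_x,u_y\rangle\ge\tau$.

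It remains to bound $|W\setminus W'|$. Partition this set into cells in which $\|g_x-g_y\|^2\le\tau$ and $|\rho(x)^2-\rho(y)^2|\le\tau$. The number of cells is bounded independently of $n$.

A cell of size $M$ contains at most $kM$ pairs in which one item retrieves the other. It therefore has a subset of size at least $M/(2k+1)$ with no such pair. Let $R\ge1$ be the largest radius in the cell. For distinct $x,y$ in this subset,
$$\|w_x-w_y\|^2\ge(1-2\tau)R^2,\qquad \|w_x\|^2<\frac{R^2}{2(1-\tau)}\le\big(\tfrac12+\tau\big)R^2 .$$

Append one coordinate to bring all squared norms to $(\frac12+\tau)R^2$. This does not decrease distances. After normalization, the pairwise inner products are at most $1-\frac{1-2\tau}{1+2\tau}\le4\tau$. Lem. 4 in dimension $d+1$, together with (3), gives $M=O(\sqrt n)$. ∎

### B.3 Proof of Lemma 6

Put $m=bT$. Call a map $\xi:V\to\{\pm1\}^m$ *balanced* if each value has at most $2n/2^m$ preimages. We first show that, with probability $1-o(1)$,
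$$\sum_i\sum_{xy\in Q_i}\sigma^i_{xy}\langle\xi_x,\xi_y\rangle\le Km\big(qn+\sqrt{Mn}\big)\tag{5}$$
for all balanced $\xi$, all admissible graphs and all signs $\sigma^i_{xy}$. Here $K$ is an absolute constant. It suffices to take $q$ equal to the actual maximum degree.

Fix $\xi$, and fix the signed graphs on the positions $\{1,\dots,n\}$, before the bijections are applied. A uniform bijection consists of $n$ independent uniform samples, conditioned on an event of probability $n!/n^n\ge e^{-n}$. By balance, the resulting array of $Tnm$ signs has density at most $(2e)^{Tn}$ with respect to independent uniform signs.

For independent signs, the left side of (5) is a quadratic form with zero diagonal. Its matrix has squared Frobenius norm $mM/2$ and operator norm at most $q/2$. By (T3), (5) fails with probability at most $2e^{-5mn}$ when $K$ is large enough.

There are at most $2^{mn}$ maps $\xi$ and at most $3^{mn/2}$ choices of signed graphs. Since $2^{mn}3^{mn/2}(2e)^{Tn}\le e^{3mn}$, a union bound proves (5).

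Now fix bijections for which (5) holds, and let $(u_x)$ be $\theta$-dispersed. Put $\xi_x=(\operatorname{sign}\langle u_x,g_j\rangle)_{j\le m}$ for independent standard Gaussians $g_j$. For a fixed $z\in\{\pm1\}^m$, we have $\Pr[\xi_x=z]=2^{-m}$ and
$$\Pr[\xi_x=\xi_y=z]\le4^{-m}(1+|\langle u_x,u_y\rangle|)^m\le4^{-m}+2^{-m}|\langle u_x,u_y\rangle| .$$
The fraction of items mapped to $z$ thus has variance at most $2^{-m}\sqrt\theta$. By Chebyshev's inequality and a union bound, $\xi$ is unbalanced with probability at most $4^m\sqrt\theta$. Choose $\theta$ so that this is at most $1/m$.

Take $\sigma^i_{xy}$ to be the sign of $\langle u_x,u_y\rangle$. The left side of (5) then has expectation at least
$$\frac{2m}{\pi}\sum_i\sum_{xy\in Q_i}|\langle u_x,u_y\rangle| .$$
It never exceeds $mM\le m^2n$, so the unbalanced outcomes contribute at most $mn$ to this expectation. Applying (5) to the balanced outcomes and dividing by $m$ proves the lemma. ∎

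## C Appendix for Section 5

**From graphs to instances.** Let $G$ have maximum degree at most $k$. Suppose some pairs are marked as *classmates*, with at most $k$ at each vertex. Fix any $2k$-regular graph $G_0$ on $V$. Order the pairs as follows: first the edges of $G$, then the remaining non-classmate edges of $G_0$, then everything else.

Every item has at least $k$ partners in the first two groups. Its list therefore contains all its $G$-neighbors, and no classmate that is not a $G$-neighbor. The hubness is at most $3$.

We assume the divisibility conditions on $n$ needed below. For other $n$, leave a bounded number of items isolated in $G$, which affects only the $o(n)$ terms.

### C.1 Proof of Theorem 7

Let $G$ be the union of $k$ independent uniform perfect matchings. The expected number of repeated edges is bounded. We can thus fix an outcome with $kn/2-o(n)$ edges that satisfies Lem. 6 for $b=2$ and $T=k$. Taking $q=1$ in that lemma gives:

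$(*)$ For every $\theta$-dispersed family and every $a\in(0,1]$, at most $Cn/a^2$ edges of $G$ have inner product at least $a$.

Suppose $F$ has recall at least $\frac12+\gamma$. A non-mutual edge accounts for at most one retrieved list entry. Hence at least $\gamma kn-o(n)$ edges are mutual. Assuming (3), we bound their number from above.

**A scale-free metric.** Define
$$J(x,y)=\log\Big(1+\frac{\|F(x)-F(y)\|}{\min\{\rho(x),\rho(y)\}}\Big).$$
This is the distance-ratio metric (Vuorinen, 1988). To check the triangle inequality for $x,y,z$, assume $\rho(x)\le\rho(z)$. By (1),
$$1+\frac{\|F(x)-F(z)\|}{\rho(x)}\le\Big(1+\frac{\|F(x)-F(y)\|}{\rho(x)}\Big)\Big(1+\frac{\|F(y)-F(z)\|}{\rho(y)}\Big).$$
Mutual pairs have $J\le\log2$.

Put $\beta=\theta/2$, and choose $A$ with $\exp(-(e^A-1)^2/64)\le\theta/2$. Call $x$ *crowded* if its closed $J$-ball of radius $A$ contains at least $\beta n$ items.

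**Edges with no crowded endpoint.** For each integer $j$, let $\Phi_j$ be a feature map with
$$\langle\Phi_j(x),\Phi_j(y)\rangle=\exp\big(-\|F(x)-F(y)\|^2/4^j\big).$$
Use orthogonal spaces for different $j$. Put $j(x)=\lfloor\log_2\rho(x)\rfloor$. Give each uncrowded item the vector
$$u_x=3^{-1/2}\sum_{|j-j(x)|\le1}\Phi_j(x),$$
and give the crowded items fresh vectors.

Consider uncrowded $x,y$ with $J(x,y)>A$. If $|j(x)-j(y)|>2$, their vectors are orthogonal. Otherwise $\|F(x)-F(y)\|>(e^A-1)2^{j(x)-2}$, so their inner product lies in $[0,\theta/2]$. Each uncrowded item has fewer than $\beta n$ partners with $J\le A$. The family is therefore $\theta$-dispersed for large $n$.

An uncrowded mutual pair has $|j(x)-j(y)|\le1$ and length below $2^{j(x)+1}$. Its inner product is at least $e^{-4}/3$. By $(*)$, at most $Cn$ edges are of this kind.

**Edges with a crowded endpoint.** Choose a maximal set of crowded items at pairwise $J$-distance above $2A$. Their balls of radius $A$ are disjoint, so there are at most $1/\beta$ of them. Every mutual pair with a crowded endpoint lies in the ball of radius $2A+1$ about one of them.

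Merge intersecting balls. This gives at most $1/\beta$ disjoint clusters, each of $J$-diameter at most $(4A+2)/\beta$.

Within a cluster, move the item of smallest radius to the origin and rescale that radius to $1$. Lem. 5 then applies with $\Lambda=e^{(4A+2)/\beta}$ and dispersion parameter $\theta\beta/2$. Place the resulting vectors for different clusters in orthogonal spaces, and give all other items fresh vectors.

This family is $\theta$-dispersed. All but $o(n)$ of the mutual edges inside clusters have inner product at least $\tau$. By $(*)$, there are at most $Cn/\tau^2$ of them.

**Conclusion.** Under (3), we have shown that $\gamma k\le C_1/\tau^2$ for an absolute constant $C_1$. Take $\tau=\sqrt{2C_1/(\gamma k)}$, which is at most $1/20$ when $\gamma k$ is large enough. Then (3) must fail, which proves the theorem. ∎

### C.2 Proof of Theorem 8

By Thm. 7 with $\gamma=1/4$, we may assume $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. Put
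$$f=\eta k\ge1,\qquad T=\lceil\sqrt f\rceil,\qquad s=\Big\lfloor\frac k{500T}\Big\rfloor,\qquad \epsilon=10^{-3},\qquad q=\Big\lceil\frac{12\sqrt f}{\epsilon}\Big\rceil .$$
For small $\eta_0$, we have $s\ge\sqrt{k/\eta}/2000\ge1/(2000\eta_0)$ and $q\le s$.

**The instance.** Take $H$ from (T4) on $N=n/s$ vertices. Let $G_1,\dots,G_T$ be independent, uniformly relabelled copies of its $s$-fold blow-up. Their union $G$ has maximum degree at most $k$. Two items are classmates if they share a class in some copy.

Partition the edges of $H$ into at most $999$ matchings. Each matching defines disjoint blocks of size $2s$, namely the unions of two matched classes. Every edge and every classmate pair of a copy lies in such a block. Fix an outcome for which

- Lem. 6 holds for each of these block families;
- only $o(n)$ pairs occur, as edges or as classmates, in more than one copy.

The second property holds with high probability because the expected number of such pairs is bounded.

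Suppose $F$ has recall at least $1-\eta$ and satisfies (3) for some $\tau\le1/20$. We will show that $\tau\le C_2/s$ for an absolute constant $C_2$.

**Step 1. Count the errors.** An *error of copy $i$* is an edge of $G_i$ that is not mutual, or a classmate pair of copy $i$ in which one item retrieves the other.

There are at most $fn$ missed list entries, and equally many wrongly retrieved entries. The total number of errors is therefore at most $2fn+o(n)\le3fn$. At least $T/2$ copies have at most $6\sqrt f\,n$ errors. Call these copies *good*. In a good copy, at most a fraction $48\eta\le\epsilon$ of the edges are not mutual.

**Step 2. Find a common scale.** We use the following observation about a copy $G_i$. If a Euclidean map $\psi$ gives length at most $1$ to all but a fraction $a$ of its edges, then some ball of radius $a^{-1/2}$ contains all but $4an$ items.

To see this, note that $1-\exp(-a\|\psi(x)-\psi(y)\|^2)$ is a squared Hilbert distance. Its average over edges is at most $2a$. The normalized spectral gap of $G_i$ is at least $0.9$, so its average over all pairs is at most $2a/0.9$. At most a fraction $4a$ of all pairs can therefore have length above $a^{-1/2}$, which proves the observation.

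Apply it in a good copy to $\psi=\log_2\rho$ with $a=\epsilon$. After rescaling $F$, all but $4\epsilon n$ radii lie in $[1,A]$, for an absolute constant $A$. Apply it again to $\psi=F/A$ with $a=5\epsilon$. After a translation, at least $(1-24\epsilon)n$ items satisfy the hypotheses of Lem. 5 with an absolute constant $\Lambda$.

That lemma gives $F=g+w$ and a set $W'$ of size at least $(1-25\epsilon)n$. Choose its parameter $\theta$ so small that $16\Lambda^2\sqrt\theta\le\tau/4$, and so that Lem. 6 applies once the items outside $W'$ receive fresh vectors.

**Step 3. Choose a copy whose errors have little effect.** For each good copy $i$, let $U_i$ consist of the items of $W'$ that lie in at most $q$ errors of that copy. Then $|U_i|\ge(1-26\epsilon)n$. Let $Q_i$ be the graph of errors inside $U_i$.

Apply Lem. 6 to each block family and use $\|w_x\|\le\Lambda$. This gives
$$\sum_{i\text{ good}}\ \sum_{xy\in Q_i}|\langle w_x,w_y\rangle|\le C\big(qn+\sqrt{3f}\,n\big)\le C\sqrt f\,n .$$
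There are at least $\sqrt f/2$ good copies, so one of them satisfies
$$\sum_{xy\in Q_i}|\langle w_x,w_y\rangle|\le Cn.\tag{6}$$
Fix this copy, and write $U$ and $Q$ for $U_i$ and $Q_i$.

**Step 4. Keep an expanding set of classes.** Delete from $H$ every class with fewer than $s/2$ items in $U$. This deletes $t\le52\epsilon N$ vertices. Then repeatedly delete any vertex with more than $250$ deleted neighbors.

If $t>0$, the process stops before $2t$ vertices are deleted. Otherwise those $2t$ vertices would induce average degree above $250$, whereas (T4) bounds it by $500(2t/N)+50<250$. If $t=0$, nothing is deleted.

The remaining set $Y$ has size at least $N/2$, and the degrees $\deg_Y(a)$ in $H[Y]$ lie in $[250,500]$. Take any vectors $(m_a)_{a\in Y}$ with mean $\bar m$. Extend $m_a-\bar m$ by zero outside $Y$ and apply (T4). This gives
$$\sum_{ab\in H[Y]}\|m_a-m_b\|^2\ge200\sum_{a\in Y}\|m_a-\bar m\|^2.\tag{7}$$

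**Step 5. Compare local and global slack.** For $a\in Y$, let $\nu_a$ be uniform on the items of class $a$ that lie in $U$. Let $m_a$ be the mean of $F$ under $\nu_a$, and let $\nu$ be the average of the $\nu_a$. Note that $\nu_a(x)\le2/s$ and $\nu(x)\le4/n$.

Define the *slack*
$$S(x,y)=\|F(x)-F(y)\|^2-\tfrac12\big(\rho(x)^2+\rho(y)^2\big).$$
Write $S_{ab}$ for its mean under $\nu_a\otimes\nu_b$, and $\bar S$ for its mean under $\nu\otimes\nu$. Expanding squares gives
$$\|m_a-m_b\|^2=S_{ab}-\tfrac12(S_{aa}+S_{bb}),\qquad |Y|\,\bar S=2\sum_a\|m_a-\bar m\|^2+\sum_aS_{aa}.$$
Combining these identities with (7),
$$|Y|\,\bar S\le\frac1{100}\sum_{ab\in H[Y]}S_{ab}-\sum_a\Big(\frac{\deg_Y(a)}{200}-1\Big)S_{aa}.\tag{8}$$
The coefficients in the last sum lie in $[1/4,3/2]$.

Put $e_x=\|w_x\|^2-\rho(x)^2/2$. By (4), $e_x\ge\tau\|w_x\|^2\ge\tau/2$ on $U$. Moreover,
$$S(x,y)=\|g_x-g_y\|^2+e_x+e_y-2\langle w_x,w_y\rangle.\tag{9}$$
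Let $p_x=\|g_x-\mathbb E_\nu g\|^2+e_x$ and $P=\mathbb E_\nu p_x$, so that $P\ge\tau/2$. We now estimate the three parts of (8).

*All pairs.* By dispersion and Cauchy–Schwarz, $\|\mathbb E_\nu w\|^2\le16\Lambda^2\sqrt\theta\le\tau/4$. Hence
$$\bar S=2P-2\|\mathbb E_\nu w\|^2\ge P .$$

*Adjacent classes.* A pair outside $Q$ is mutual, so it has $S\le0$. A pair in $Q$ has $S\le2p_x+2p_y+2|\langle w_x,w_y\rangle|$, by (9). Each item lies in at most $q$ pairs of $Q$. Using (6),
$$\sum_{ab\in H[Y]}S_{ab}\le\frac{4q}s|Y|P+\frac{Cn}{s^2}.$$

*Within a class.* The diagonal has total weight at most $2/s$, and there $S\ge-\Lambda^2$. For a distinct pair outside $Q$, neither item retrieves the other, so $S>0$. A pair in $Q$ has $S\ge-2|\langle w_x,w_y\rangle|$, by (9). Using (6) again,
$$\sum_a\max\{-S_{aa},0\}\le\frac{2\Lambda^2N}s+\frac{Cn}{s^2}.$$

Substitute these three estimates into (8). Since $n=Ns$, $|Y|\ge N/2$ and $q\le s$, we obtain
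$$P\le\frac P{25}+\frac Cs .$$
Thus $\tau\le2P\le C_2/s$, as claimed.

Finally, take $\tau=2C_2/s$, which is at most $1/20$ when $\eta_0$ is small enough. Then (3) must fail. Since $\sqrt{k/\eta}/2000\le s\le k$,
$$d\ge\frac{c\,s^2\log n}{\log s}\ge\frac{c\,k\log n}{\eta\log k}.\qquad∎$$
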